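# The number of efficient Voronoi cells in a biobjective location model with random residents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiobnoxious facility is to be placed in the plane so as to minimize a service cost and maximize the Euclidean distance to the nearest of $m$ residents. The problem splits into $m$ subproblems, one for each Voronoi cell, and in the worst case all of them contribute efficient points. We study how many do so when the residents are points drawn independently from a bounded density on the unit square, the continuous cost and the compact feasible set being fixed beforehand.

If the density is bounded away from zero near the feasible set, the expected number is $O(\log m)$. This is the exact order for a convex cost with a unique minimizer on a convex set that is not a point. If the density may vanish, the expected number is $O(m^{5/9}\log^4 m)$, uniformly in the cost and the feasible set. The exponent $5/9$ is optimal, as shown by instances that depend on $m$ and have a nonconvex cost and feasible set. With a square feasible set and a single client, order $m^{1/2}/\log m$ can still be reached.

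**Key words:** Biobjective programming; Semiobnoxious facility location; Efficient set; Random Voronoi diagrams

## 1. Introduction

A facility that serves some clients and disturbs the people living nearby is judged by two criteria: its service cost $T_1(x)$, and the distance $T_2(x)$ from its location $x$ to the nearest resident. Given a feasible set $S$, one looks for the efficient points of

$$\min_{x\in S}\,(T_1(x),-T_2(x)).\tag{1.1}$$

Methods for (1.1) usually start from the Voronoi diagram of the residents (see Ohsawa, 2000, for minimax costs, and Melachrinoudis and Xanthopulos, 2003, for minisum costs). Blanquero and Carrizosa (2002) treat a wide class of convex costs on possibly nonconvex feasible sets. They build an ε-dominating set in every Voronoi cell and then delete the dominated points. In their example with 100 residents, the 39 points that survive fall into just five small groups. This suggests that the efficient set meets very few cells, and we ask how few.

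In the worst case it meets all of them: let $S$ be a segment with a client at one end, and place the residents on it with increasing gaps. We therefore draw the residents at random from a population density, and leave the cost and the feasible set arbitrary. The answer is logarithmic in $m$ when the land around $S$ is populated. When unpopulated areas are allowed, the largest possible order is $m^{5/9}$, up to logarithmic factors.

The closest results known to us concern other models. Among $m$ independent vectors with two independent continuous coordinates, about $\log m$ are efficient (Barndorff-Nielsen and Sobel, 1966). Bounds under an assumption of bounded densities are known for binary problems with random linear objectives (Beier and Vöcking, 2004; Moitra and O'Donnell, 2012). For the records of a sequence perturbed by uniform noise, a square root law holds (Damerow et al., 2012). The largest empty disc of a uniform sample, which gives one end of the trade-off curve, was analysed by Janson (1987). These results do not cover (1.1), where one resident may fix the value of $T_2$ at many competing locations. Our extremal example uses this dependence to exceed the square root.

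Section 2 states the results. Section 3 treats populated land, and Section 4 treats general densities and ends with the extremal examples.

## 2. The Model

We make the following assumptions.

- $S\subset[0,1]^2$ is nonempty and compact, and $T_1:S\to\mathbb R$ is continuous. Neither depends on the positions of the residents.
- The set $X$ of residents consists of $m\geqslant 10$ independent points with a common density $f\leqslant\phi$, supported in $[0,1]^2$.
- $T_2(x)=d(x,X)=\min_{b\in X}\|x-b\|$, the norm being Euclidean.

A point of $S$ is *efficient* if no point of $S$ is at least as good in both criteria and better in one. By compactness, for every feasible point there is an efficient point at least as good in both criteria. The Voronoi cell $V_b=\{x:\|x-b\|=d(x,X)\}$ is called *efficient* if it contains an efficient point, and $N$ is the number of efficient cells.

THEOREM 2.1. *Suppose that $f\geqslant1/\phi$ on a neighbourhood of $S$. There are constants $c,C>0$, depending only on $\phi$, such that for all large $m$:*

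*(a) $\mathbb EN\leqslant C\log m$;*

*(b) $\mathbb EN\geqslant c\log m$, provided that $S$ is convex and not a point, and $T_1$ is convex with a unique minimizer on $S$.*

THEOREM 2.2. *There is an absolute constant $C$ such that, for all $S$, $T_1$, $f$ and $m$ as above,*

$$\mathbb EN\leqslant C(\phi m)^{5/9}\log^4(\phi m).$$

THEOREM 2.3. *There is $c>0$ such that, for every large $m$:*

*(a) for some density $f\leqslant2$, some finite union $S$ of circular arcs and some continuous cost, $\mathbb EN\geqslant c\,m^{5/9}/\log m$;*

*(b) for $S=[0,1]^2$, $T_1(x)=\|x\|$ and some density $f\leqslant2$, $\mathbb EN\geqslant c\,m^{1/2}/\log m$.*

Thus the exponent is $5/9$ for continuous costs. For convex costs we only show that it lies between $1/2$ and $5/9$.

We write $M=\phi m$ and $L=\log M$. The open disc with centre $x$ and radius $r$ is $B(x,r)$, the area of $A$ is $|A|$, and its *mass* is $\nu(A)=m\int_Af\leqslant M|A|$. The letters $c,C$ denote positive constants that may change from line to line. The events and sets below are obtained from Borel sets by projection, and so are measurable. Almost surely no three residents are collinear and no four are cocircular.

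Three standard facts will be used.

**(F1)** There is an absolute constant $C_0$ with the following property. With probability at least $1-M^{-5}$, a sample from $f$ of a given size between $m-3$ and $m$ is *typical*: every disc containing at most three of its points has mass at most $C_0L$. This is the ε-net theorem (Haussler and Welzl, 1987), applied to four disjoint parts of the sample.

**(F2)** Given finitely many discs $B_i$, put $\mu=\sum_ie^{-\nu(B_i)}$. Let $\bar\mu$ be the sum of $e^{-\nu(B_i\cup B_{i'})}$ over the ordered pairs of intersecting discs, including $i=i'$. The probability that $X$ meets every $B_i$ is at most $2\exp(-\mu^2/2\bar\mu)$. For a Poisson process of intensity $\nu$, and without the factor 2, this is the inequality of Janson (1990). The statement follows because that process has at least $m$ points with probability at least $1/2$.

**(F3)** Describe three points by their circumcentre $v$, their circumradius $R$ and their angles $\theta_i$ on the circle. If $A$ is the area of their triangle, the Blaschke–Petkantschin formula (Schneider and Weil, 2008) reads

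$$da_1\,da_2\,da_3=2RA\,dv\,dR\,d\theta_1\,d\theta_2\,d\theta_3 .$$

## 3. The populated case

In this section we prove Theorem 2.1. Constants may depend on $\phi$, and $m$ is large. Put $r_j=\sqrt{j/m}$. If $X$ is typical, then $T_2<r_{j_0}$ on $S$, where $j_0=\lceil CL\rceil$. All discs below lie within $O(r_{j_0})$ of $S$, where mass is comparable to $m$ times area.

**Step 1.** Discretize the problem at one radius.

Fix $1\leqslant j\leqslant j_0$, and put $r=r_j$ and $\delta=1/(mr)$, so that $r_j-r_{j-1}\leqslant\delta\leqslant r$. Take a grid of closed squares of diameter $\delta$. In each square that meets $S$ choose a feasible point of least cost, and list these points $g_1,g_2,\dots$ by nondecreasing cost. Let $B_i=B(g_i,r)$, and give the index $i$ the weight $p_i=e^{-\nu(B_i)}$.

An annulus of radius $O(r)$ and width $O(\delta)$ has mass $O(1)$. Moreover,

$$\nu\bigl(B(g',r)\setminus B(g,r)\bigr)\geqslant c\|g-g'\|/\delta\qquad\text{if }\|g-g'\|\leqslant5r.\tag{3.1}$$

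Only $O((1+t)^2)$ squares lie within distance $t\delta$ of a point, so (3.1) gives

$$\sum_{i':\,B_{i'}\cap B_i\neq\emptyset}e^{-\nu(B_i\cup B_{i'})}\leqslant Cp_i.\tag{3.2}$$

By (F2), any set of indices of total weight $\mu$ satisfies

$$\mathbb P(X\text{ meets all its discs }B_i)\leqslant2e^{-c\mu}.\tag{3.3}$$

**Step 2.** Prove part (a).

Let $x$ be an efficient point in the $i$-th square, with $r_{j-1}\leqslant T_2(x)<r_j$. None of $g_1,\dots,g_i$ dominates $x$, so $X$ meets $B_1,\dots,B_i$. Also, $B(g_i,r-2\delta)$ contains no resident, and the residents nearest to $x$ lie in $B(g_i,r+\delta)$. Let $w_i$ be the number of residents in the latter disc if the former is empty, and $0$ otherwise.

The inner discs of two indices $i,i'$ are both empty with probability at most $Ce^{-\nu(B_i\cup B_{i'})}$. Conditionally on this, the number of residents in the two annuli is binomial with bounded mean. Hence

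$$\mathbb E\,w_iw_{i'}\leqslant Ce^{-\nu(B_i\cup B_{i'})}.$$

Cut the list into consecutive blocks of weight between 1 and 2, the last one possibly lighter. Let $W_k$ be the sum of the $w_i$ over the $k$-th block. Using (3.2) for intersecting discs, and $e^{-\nu(B_i\cup B_{i'})}=p_ip_{i'}$ for disjoint ones, we get $\mathbb EW_k^2\leqslant C$.

The $k$-th block contributes only if $X$ meets all the discs of the preceding blocks. By (3.3) and the Cauchy–Schwarz inequality, the expected number of cells with an efficient point satisfying $r_{j-1}\leqslant T_2<r_j$ is at most $C\sum_ke^{-ck}=O(1)$. Summing over $j\leqslant j_0$ proves (a).

**Step 3.** Prove part (b).

Let $J$ be a large constant, and suppose that $J\leqslant j\leqslant(\log m)/(4\pi\phi)$. Let $\mu(t)$ be the total weight of the indices with $T_1(g_i)\leqslant t$. This function has three properties.

- $\mu(\min T_1)\leqslant4$, because the minimizer is unique.
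- $\mu(\max T_1)\geqslant m^{1/4}\operatorname{diam}S$, because $S$ meets at least $\sqrt m\operatorname{diam}S$ squares and $p_i\geqslant m^{-1/4}$.
- $\mu(t)\leqslant C\mu(t-)$ for $t>\min T_1$. Indeed, by convexity, a square with least cost $t$ touches a square with smaller least cost, and touching squares have comparable weights.

We can therefore choose $t$ so that $\mu(t)\leqslant C$ and the bound (3.3) is at most $1/2$. With probability at least $1/2$ there is then an efficient point $x$ with $T_1(x)\leqslant t$ and $T_2(x)\geqslant r$. Let $x\in V_b$, and put $\varrho(b)=\sup_{y\in V_b}\|y-b\|\geqslant r$.

Suppose that $\varrho(b)\geqslant r':=r_{j+J}$. Then there is an empty disc $B(y,r')$ with $\|y-x\|\leqslant2r'$; if $T_2(x)\geqslant r'$ we simply take $y=x$. Let $g_i$ be the chosen point of a square containing $x$, and let $g$ be the centre of a square containing $y$. Both $B(g_i,r-\delta)$ and $B(g,r'-\delta)$ are empty.

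The mass of $B(g,r')\setminus B_i$ is at least $c\max(J,\|g-g_i\|/\delta)$. Hence such a pair $(i,g)$ exists with probability at most

$$C\sum_{T_1(g_i)\leqslant t}p_i\sum_ge^{-cJ-c\|g-g_i\|/\delta}\leqslant Ce^{-cJ}\leqslant\tfrac14 .$$

So, with probability at least $1/4$, some efficient cell has $r_j\leqslant\varrho(b)<r_{j+J}$. The values $j=J,2J,\dots$ yield different cells, and (b) follows. □

## 4. The general case

We now prove Theorem 2.2. All constants are absolute. Since $N\leqslant M$, we may assume that $M$ is large. Put

$$r_*=M^{-1/6},\qquad\varepsilon=M^{-4/9}.$$

Steps 1 and 2 discard the large cells and those affected by a near tie between four residents. Step 3 charges each remaining efficient cell to one of a few residents that block cheaper locations, and Step 4 limits the charge on such a resident. Up to logarithms, the main contributions are $M^{1/3}r_*^{-4/3}$, $M\varepsilon$ and $r_*\sqrt{M/\varepsilon}$, all equal to $M^{5/9}$.

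**Step 1.** Group the empty discs and discard the large cells.

A *contact of radius $r$* of a finite set $Y$ is a pair $(b,u)$ with $b\in Y$, $\|u\|=1$ and $B(b+ru,r)\cap Y=\emptyset$. The next lemma follows the idea of Dudley (1974) of discretizing positions and normals together.

LEMMA 4.1. *Let $Y$ lie in a square of side $D\geqslant r$, and let $0<\ell\leqslant1$. The contacts of radius $r$ can be partitioned into $O(D^2/(r^2\ell))$ classes, called tiles, such that two contacts in the same tile satisfy*

$$\|b'-b\|\leqslant r\ell,\qquad\|u'-u\|\leqslant\ell,\qquad|\langle b'-b,u\rangle|\leqslant2r\ell^2.\tag{4.1}$$

*Proof.* Take $r=1$. Since the discs are empty,

$$2\langle b'-b,u\rangle\leqslant\|b-b'\|^2,\qquad2\langle b-b',u'\rangle\leqslant\|b-b'\|^2.\tag{4.2}$$

Choose a maximal $\ell/2$-separated set of contacts for the metric $\max(\|b-b'\|,\|u-u'\|)$, and assign every contact to a nearest chosen one. This gives the first two inequalities of (4.1), and the third follows from them and (4.2).

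To count the tiles, attach to $(b,u)$ the segment $\{b+tu:1/4\leqslant t\leqslant1/2\}$. Suppose that points $b+tu$ and $b'+t'u'$ of two such segments are at distance $s$. Their distances to $Y$ are $t$ and $t'$, so $|t-t'|\leqslant s$. Thus $e=b-b'+t(u-u')$ has norm at most $2s$. By (4.2), $\langle e,b-b'\rangle\geqslant\|b-b'\|^2/2$. Hence $\|b-b'\|\leqslant4s$ and $\|u-u'\|\leqslant24s$.

The segments of the chosen contacts therefore have disjoint open $\ell/96$-neighbourhoods. These have area at least $c\ell$ and lie in a square of side $3D$. □

The following bound is of the type found by Rényi and Sulanke (1963) for convex hulls.

PROPOSITION 4.2. *The expected number of residents with $V_b\not\subset B(b,r_*)$ is $O(M^{5/9})$.*

*Proof.* Such a resident has a contact of radius $r_*$. With $\ell=M^{-2/9}$ there are $O(M^{5/9})$ tiles, so it suffices to count the residents $b$ that share a tile with another resident.

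The contact of that other resident is also a contact of $X\setminus\{b\}$. Applying (4.1) twice, we see that $b$ lies in a rectangle of size $O(r_*\ell)\times O(r_*\ell^2)$ attached to one of the tiles of $X\setminus\{b\}$. These rectangles do not depend on $b$, and each has mass $O(Mr_*^2\ell^3)=O(1)$. □

Let $w(\triangle)$ denote the length of the shortest side of a triangle.

LEMMA 4.3. *Let $Y\subset[-1,2]^2$ consist of at most $m$ points in general position, and let $\rho\leqslant1$. The sum of $w(\triangle)$ over the Delaunay triangles with circumradius in $[\rho,2\rho]$ is $O(L/\rho)$.*

*Proof.* Consider the triangles $aa'a''$ whose shortest side $aa'$ has length in $[w,2w]$, where $w\leqslant4\rho$. The sine of the angle at $a$ is at least $w/(4\rho)$. So the side $aa''$ has a point $\tilde a$, within distance $w$ of $a$, at distance $w^2/(4\rho)$ from the line $aa'$. The triangles $aa'\tilde a$ have disjoint interiors and area at least $w^3/(8\rho)$.

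Let $u$ be the unit vector from $a$ towards the circumcentre. Then $(a,u)$ is a contact of radius $\rho$, and the side $aa'$ makes an angle $O(w/\rho)$ with $u^\perp$. Thus $\|y-a\|\leqslant2w$ and $|\langle y-a,u\rangle|\leqslant Cw^2/\rho$ on the triangle $aa'\tilde a$.

Apply Lemma 4.1 with $\ell=w/(4\rho)$. The small triangles belonging to one tile lie in a single rectangle of area $O(w^3/\rho)$, so there are $O(1)$ of them. Hence there are $O(1/(\rho w))$ triangles in all, and they contribute $O(1/\rho)$. Now sum over dyadic $w\geqslant1/m$. The remaining triangles, at most $2m$ in number, contribute $O(1)$. □

**Step 2.** Discard the near ties.

Put $\eta=70\varepsilon$. A Delaunay triangle with circumcentre $v$ and circumradius $R$ is *unstable* if a fourth resident lies within distance $(1+\eta)R$ of $v$.

PROPOSITION 4.4. *For $\rho\leqslant1$, the expected number of unstable triangles with $R\in[\rho,2\rho]$ is $O(M\varepsilon L)$.*

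*Proof.* Let $y$ be the fourth resident. One of the four signed coordinate vectors $e$ satisfies $\langle e,v-y\rangle\geqslant\|v-y\|/\sqrt2$, and then $y+2\eta Re\in B(v,R)$. It suffices to count the triangles that have such a $y$ for a fixed $e$.

Colour the residents red or blue by fair coins, and at time $s\geqslant0$ translate the blue ones by $se$. With probability $1/16$ the triangle is red and $y$ is blue. In that case there is a first time $s\leqslant4\eta\rho$ at which a blue point reaches the circumcircle. At that time four points lie on the boundary of an empty disc. We bound the expected number of such collisions.

At time $s$ the points are independent, with density $f_s=\frac12(f+f(\cdot-se))\leqslant\phi$. On cocircular quadruples $(a_1,\dots,a_4)$, let $\omega_i$ be the measure given by arc length for $a_i$ and Lebesgue measure for the other three points. Let $\pi_s$ be the probability that $m-4$ points with density $f_s$ avoid the disc. The map $(a_4,s)\mapsto a_4-se$ has Jacobian at most 1, so the expected number of collisions is at most

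$$m^4\int_0^{4\eta\rho}\!\int_{R\in[\rho,2\rho]}\pi_s\prod_{i=1}^4f_s(a_i)\;d\omega_4\,ds.\tag{4.3}$$

Let $A_i$ be the area of the triangle that omits $a_i$. By (F3),

$$d\omega_i=2R^2A_i\,dv\,dR\,d\theta_1\cdots d\theta_4 .$$

The integrand of (4.3) is symmetric. At the price of a factor 4, we may therefore integrate only over the quadruples in which $A_4$ is the largest of the four areas.

Fix $\triangle=a_1a_2a_3$, and suppose that its shortest side is $a_1a_2$. An inscribed triangle has area equal to the product of its sides divided by $4R$. Thus $A_1\leqslant A_4$ gives

$$\|a_4-a_2\|\,\|a_4-a_3\|\leqslant w(\triangle)\|a_1-a_3\|\leqslant2w(\triangle)\|a_2-a_3\|.$$

It follows that $a_4$ is within $4w(\triangle)$ of $a_2$ or of $a_3$. Integration over $a_4$ therefore yields at most $C\phi\,w(\triangle)$.

Consequently, (4.3) is at most $CM\int_0^{4\eta\rho}\mathbb E\sum w(\triangle)\,ds$. Here the sum runs over the Delaunay triangles with $R\in[\rho,2\rho]$ of a sample of $m-1$ points from $f_s$. Lemma 4.3 completes the proof. □

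Call $b$ *regular* if $V_b\subset B(b,r_*)$, no other resident is within distance $2/M$ of $b$, and no Delaunay triangle at $b$ is unstable. The first two conditions force the triangles at $b$ to have circumradius in $[1/M,r_*]$. The second condition fails for $O(1)$ residents on average. Propositions 4.2 and 4.4 thus give

$$\mathbb E\,\#\{b:b\text{ is not regular}\}\leqslant CM^{5/9}L^2.\tag{4.4}$$

LEMMA 4.5. *Let $b$ be regular, $x\in V_b$ and $t=\|x-b\|>0$. The residents within distance $(1+5\varepsilon)t$ of $x$ are all vertices of one Delaunay triangle.*

*Proof.* Write $x$ as a convex combination of three vertices of $V_b$. One of them, $v$, has a coefficient $\lambda$ with $\lambda R\geqslant t/3$, where $R=\|v-b\|$.

Let $y$ be a resident as in the statement. The affine function $h=\|\cdot-y\|^2-\|\cdot-b\|^2$ is nonnegative on $V_b$, and $h(x)\leqslant15\varepsilon t^2$. Hence

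$$h(v)\leqslant h(x)/\lambda\leqslant45\varepsilon tR\leqslant135\varepsilon R^2,$$

so $\|v-y\|\leqslant(1+\eta)R$. The triangle with circumcentre $v$ is not unstable, so $y$ is one of its vertices. □

**Step 3.** Identify the residents that block cheaper locations.

Order $S$ by cost, breaking ties lexicographically, and write $\prec$ for this order. Fix $r>0$. For a finite set $Y$, let $z(Y)$ be the first point $z\in S$ with $d(z,Y)\geqslant r$. If there is none, put $z(Y)=\infty$, a symbol that follows every point of $S$. Note that

$$x\prec z(X)\quad\text{for every efficient }x\text{ with }T_2(x)<r.\tag{4.5}$$

A nonempty set $I\subset X$ is a *blocker* if $z(X\setminus I)\neq\infty$ and $I\subset B(z(X\setminus I),r)$. Let $K_r$ be the union of the blockers with at most three elements. The next lemma is a deletion argument of the kind used by Efron (1965) and by Clarkson and Shor (1989).

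LEMMA 4.6. *If $J\subset X$ and $z(X\setminus J)\neq z(X)$, then $J$ contains a blocker. Moreover, $\mathbb E\,\#K_r\leqslant CL^3$.*

*Proof.* Put $z'=z(X\setminus J)$. The set $I=J\cap B(z',r)$ is nonempty, and $z(X\setminus I)=z'$, so $I$ is a blocker.

Any $j\leqslant3$ given residents form a blocker only if they all fall in a disc that is determined by the other residents and contains none of them. By (F1), this has probability at most $(C_0L/m)^j+M^{-5}$. □

**Step 4.** Bound the number of cells charged to one blocking resident.

The following statement is deterministic. In its application, $p$ is the position of a blocking resident. Like the Kakeya estimate of Córdoba (1977), it rests on the small overlap of thin strips with different directions. Write

$$\Sigma_x=\{y:(1-\varepsilon)r\leqslant\|y-x\|\leqslant r\}.$$

PROPOSITION 4.7. *Let $E$ be a disc of radius $r$ with a total preorder $\trianglelefteq$, and let $(F_p)_{p\in E}$ be a Borel family of plane sets such that*

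$$p\in\Sigma_x\quad\text{and}\quad\|x-p'\|\leqslant r\qquad\text{whenever }x\in F_p\text{ and }p\trianglelefteq p'.\tag{4.6}$$

*Given a finite set $\Omega$, call $x$ marked if $\Omega_x=\Omega\cap B(x,(1+3\varepsilon)r)$ has one or two points and is contained in $\Sigma_x$. Let $q(p)$ be the number of different sets $\Omega_x$ with $x\in F_p$ marked. Then, for $t\geqslant CL$,*

$$|\{p\in E:q(p)\geqslant t\}|\leqslant C\varepsilon r^2L^3/t^2 .$$

*Proof.* Take $r=1$, and fix $p$ with $q(p)\geqslant t$. We first show that many points of $\Omega$ lie close to the circle of radius 2 about $p$.

Put $u(\theta)=(\cos\theta,\sin\theta)$. For $y=p+s\,u(\theta_y)$ define

$$g_y(\theta)=\|y-p-u(\theta)\|^2-1=s^2-2s\cos(\theta-\theta_y).$$

A marked point $x\in F_p$ is within $\varepsilon$ of $p+u(\theta)$, where $\theta$ is its direction from $p$. Therefore

$$-4\varepsilon\leqslant g_y(\theta)\leqslant3\varepsilon\ \text{ for }y\in\Omega_x,\qquad g_y(\theta)\geqslant4\varepsilon\ \text{ for }y\in\Omega\setminus\Omega_x.\tag{4.7}$$

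Let $n_0$ be the number of points occurring in these sets $\Omega_x$. By (4.7), $\Omega_x$ is determined by which of the $n_0$ arcs $\{g_y\leqslant3\varepsilon\}$ contain $\theta$, so $q(p)\leqslant4n_0$. The graph whose edges are the two-element sets $\Omega_x$ thus has average degree at most 8. By Turán's theorem it has an independent set $\{y_1,\dots,y_n\}$ with $n\geqslant n_0/9\geqslant t/36$.

Choose marked points $x_j\in F_p$ with $y_j\in\Omega_{x_j}$. Their directions $\theta_j$ are distinct. Number them cyclically, and let $\ell_j$ be the length of the arc from $\theta_{j-1}$ to $\theta_{j+1}$.

Let $y=y_j$ and $s=\|y-p\|\leqslant3$. By independence and (4.7), $g_y(\theta_{j\pm1})\geqslant g_y(\theta_j)+\varepsilon$. So the minimizer $\theta_y$ lies between $\theta_{j-1}$ and $\theta_{j+1}$, and

$$\varepsilon\leqslant g_y(\theta_{j+1})-g_y(\theta_y)\leqslant s\ell_j^2 .$$

Hence $|s-2\cos(\theta_j-\theta_y)|\leqslant4\varepsilon/s\leqslant4\ell_j^2$. We obtain

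$$\ell_j\geqslant\sqrt{\varepsilon/3},\qquad|\theta_{y_j}-\theta_j|\leqslant\ell_j,\qquad\bigl|\,\|y_j-p\|-2\,\bigr|\leqslant5\ell_j^2.\tag{4.8}$$

For one of $O(L)$ powers of two $\ell$, at least $ct/L$ indices have $\ell/2<\ell_j\leqslant\ell$. Keep those in a suitable arc of length 1, and then keep every second one. This leaves $3k$ directions, pairwise at least $\ell/2$ apart, where $k=\lfloor ct/L\rfloor$ exceeds a large constant. In particular $\ell\leqslant1/k$.

We now use the tiles of Lemma 4.1, with parameter $\ell$, for the contacts of radius $1/2$ of the part of $\Omega$ within distance 3 of $E$. There are $O(1/\ell)$ tiles, and they do not depend on $p$. Choose a contact $(y_T,n_T)$ in each tile $T$. Let $E_T$ be the set of points $p\in E$ with these two properties:

(i) $|\langle p-y_T,n_T\rangle-2|\leqslant C\ell^2$;

(ii) for each sign there is $x\in F_p$ such that $u=(x-p)/\|x-p\|$ satisfies $\pm\langle u,n_T^\perp\rangle\geqslant k\ell/8$.

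Take one of the middle $k$ of our $3k$ directions, $\theta_j$. The point $y_j$ and the unit vector from $y_j$ towards $x_j$ form a contact; let $T$ be its tile. By (4.8) and (4.1), both $u(\theta_j)$ and $u(\theta_{y_j})$ are within $C\ell$ of $-n_T$. The last inequalities of (4.8) and (4.1) now give (i). On each side of $\theta_j$ there is a selected direction at angular distance between $k\ell/2$ and 1, which gives (ii).

The directions are $\ell/2$-separated, so each tile arises $O(1)$ times. Thus $p$ belongs to at least $ck$ of the sets $E_T$.

It remains to bound $|E_T|$. Let $p\trianglelefteq p'$ be points of $E_T$ on a line orthogonal to $n_T$. By (ii), some $x\in F_p$ has $\langle u,p-p'\rangle\geqslant\|p-p'\|\,k\ell/8$. Then (4.6) yields

$$1\geqslant\langle x-p',u\rangle\geqslant1-\varepsilon+\|p-p'\|\,k\ell/8 .$$

So each such section of $E_T$ has diameter at most $8\varepsilon/(k\ell)$. By (i), $|E_T|\leqslant C\varepsilon\ell/k$.

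Summing over the tiles and dividing by $ck$, we see that the points $p$ which lead to a given $\ell$ have area at most $C\varepsilon/k^2$. Summing over $\ell$ proves the result. □

**Step 5.** Add up the contributions.

Fix $r$, and let $N_r$ be the number of regular residents $b$ whose cell has an efficient point $x$ with $(1-\varepsilon)r\leqslant T_2(x)<r$. We claim that

$$\mathbb EN_r\leqslant CL^4\bigl(1+r\sqrt{M\varepsilon}\bigr).\tag{4.9}$$

Take such $b$ and $x$. By Lemma 4.5, the residents in $B(x,(1+3\varepsilon)r)$ are vertices of one Delaunay triangle. Put $J=X\cap B(x,r)$. By (4.5), $z(X\setminus J)\preceq x\prec z(X)$, so $J$ meets $K_r$.

If $b\notin K_r$ and $J$ has two points of $K_r$, then $b$ is the third vertex of a Delaunay triangle on an edge with both ends in $K_r$. By planarity there are at most $6\,\#K_r$ such residents. Lemma 4.6 accounts for these and for the residents $b\in K_r$.

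We are left with the case $J\cap K_r=\{p\}$, $p\neq b$. Now $J\setminus\{p\}$ contains no blocker. With $Y=X\setminus J$, it follows that $x\prec z(X)=z(Y\cup\{p\})$.

For any finite $Y$ with $z(Y)\neq\infty$, put $E=B(z(Y),r)$. Write $p\trianglelefteq p'$ if $z(Y\cup\{p\})\preceq z(Y\cup\{p'\})$. Let $F_p$ be the set of $x\in S$ such that

$$x\prec z(Y\cup\{p\}),\quad d(x,Y)\geqslant r,\quad p\in\Sigma_x,\quad\#\bigl(Y\cap B(x,(1+3\varepsilon)r)\bigr)\leqslant3 .$$

This set is empty unless $p\in E$. Condition (4.6) holds: a point $x$ with $d(x,Y)\geqslant r$ that precedes $z(Y\cup\{p'\})$ must be within distance $r$ of $p'$.

For $j=1,2$, let $H_p^j$ be the set of $j$-tuples contained in $\Sigma_x$ for some $x\in F_p$. In our case, $J\setminus\{p\}$ is such a tuple. The expected number of residents $b$ in this case is therefore at most

$$\sum_{j=1}^2\mathbb E\int_E\nu^{\otimes j}(H_p^j)\,d\nu(p),\tag{4.10}$$

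where $Y$ is a sample of size $m-j-1$. Samples that are not typical contribute $O(m^3M^{-5})$.

Fix a typical $Y$, and let $\Omega$ be an auxiliary Poisson process of intensity $\nu/L$. For $x\in F_p$, the disc $B(x,(1+3\varepsilon)r)$ has mass at most $C_0L$, so $\Omega$ avoids it with probability at least $e^{-C_0}$. The Mecke formula (Schneider and Weil, 2008) gives

$$2\,\mathbb E_\Omega\,q(p)\geqslant e^{-C_0}L^{-j}\,\nu^{\otimes j}(H_p^j).$$

On the other hand, $\nu(E)\leqslant C_0L$. By Proposition 4.7, for every $\Omega$,

$$\int_Eq\,d\nu\leqslant CL^2+C\int_0^\infty\min\Bigl(L,\frac{M\varepsilon r^2L^3}{t^2}\Bigr)dt\leqslant CL^2\bigl(1+r\sqrt{M\varepsilon}\bigr).$$

Inserting these two estimates in (4.10) proves (4.9).

Apply (4.9) to the radii $r=r_*(1-\varepsilon)^i\geqslant1/M$, $i\geqslant0$. There are $O(L/\varepsilon)$ of them, and their sum is at most $r_*/\varepsilon$. The total is at most

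$$CL^5/\varepsilon+CL^4r_*\sqrt{M/\varepsilon}\leqslant CM^{5/9}L^4 .$$

Finally, suppose that the cell of a regular $b$ has an efficient point $x$ with $T_2(x)<1/M$. Then $X\cap B(x,1/M)=\{b\}$, so $b\in K_{1/M}$ by (4.5) and Lemma 4.6. There are $O(L^3)$ such residents on average. Together with (4.4), this proves Theorem 2.2. □

### 4.1. TWO EXTREMAL EXAMPLES

We prove Theorem 2.3. In both examples the residents are uniform on the *land*, which is the unit square minus some lakes of total area at most $1/2$. Thus $1\leqslant f\leqslant2$ on the land. We take $\phi=2$ and $m$ large.

EXAMPLE 4.8 (lakes with an island). Put

$$r=m^{-1/6},\quad a=m^{-1/2},\quad\ell=m^{-2/9},\quad\delta=r\ell^2=m^{-11/18},\quad\Delta=L\delta .$$

Choose $k=\lfloor m^{1/3}/1000\rfloor$ disjoint discs $B(o_i,10r)$ in the square, and put $R_i=r+ia\leqslant2r$. The $i$-th lake is $B(o_i,2R_i)\setminus B(o_i,a)$. We call $B(o_i,a)$ its island, and the land outside the islands the mainland. The feasible set consists of the disjoint arcs

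$$x_{i,h}(\theta)=o_i+(R_i-h)u(\theta),\qquad\pi/4\leqslant\theta\leqslant3\pi/4,$$

with $h\in\Delta\mathbb Z$ and $|h|\leqslant a/10$. Let $T_1$ be continuous and strictly increasing for the lexicographic order of $(i,h,\theta)$. An example is the distance travelled along a road that visits the arcs in turn. A point is then efficient exactly when $T_2$ is larger there than at all earlier points.

The point $x_{i,h}(\theta)$ is at distance $R_i+h$ from the mainland. For $0<t\leqslant\Delta$, the disc of radius $R_i+h+t$ about it meets the mainland in a *cap of depth $t$*. By the cosine rule, this cap has area of order $t\sqrt{tr}$. Seen from $o_i$, it lies within an angle $C\sqrt{t/r}$ of $\theta$.

Caps of depth $\delta$ or $2\delta$ therefore have mass of order 1, and lie within an angle $K\ell$ of $\theta$ for some constant $K$. Caps of depth $\Delta$ have mass of order $L^{3/2}$. So, if $X$ is typical, $T_2\leqslant R_i+h+\Delta$ on every arc $(i,h)$. Consequently,

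$$T_2\leqslant R_i+h\quad\text{on all arcs preceding the arc }(i,h).\tag{4.11}$$

Fix $i$, take $o_i$ as the origin, and write $R=R_i$. With probability at least $c$, the island has exactly one resident $p$, and $\|p-(a/2,0)\|\leqslant a/10$. Condition on this event and on $p$. For each $h$, the function

$$P(\theta)=\|x_{i,h}(\theta)-p\|=R-h-\langle p,u(\theta)\rangle+O(a^2/r)$$

satisfies $0<P'\leqslant a$, and its error term is $o(\delta)$. Moreover, $P-(R+h)$ passes from a negative value to a value greater than $a/25$. Hence

$$I_h=\{\theta:\delta\leqslant P(\theta)-(R+h)\leqslant2\delta\}$$

is an interval of length at least $\delta/a$. The intervals $I_h$ are pairwise disjoint, because $-\langle p,u(\theta)\rangle=2h+O(\delta)$ on $I_h$.

In each $I_h$ choose at least $c\delta/(a\ell)=cm^{1/9}$ disjoint subintervals $[\theta_1,\theta_2]$ of length $3K\ell$. Call a subinterval *successful* if the open cap of depth $\delta$ at $\theta_1$ contains a resident and the cap of depth $2\delta$ at $\theta_2$ contains none. The two caps are disjoint, so this has conditional probability at least $c$.

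For a successful subinterval, the values of $T_2$ along the arc satisfy

$$T_2(\theta_1)<P(\theta_1)<P(\theta_2)=T_2(\theta_2).$$

Let $\theta^*$ be the first angle after $\theta_1$ at which $T_2$ equals $P(\theta_1)$. For $\theta<\theta_1$ we have $T_2(\theta)\leqslant P(\theta)<P(\theta_1)$. Together with (4.11), this shows that $x_{i,h}(\theta^*)$ is efficient when $X$ is typical.

Since $T_2(\theta^*)<P(\theta^*)$, the nearest resident to this point lives on the mainland, within an angle $K\ell$ of $\theta^*$. Each resident arises in this way from $O(1)$ subintervals.

There are $k$ lakes, and at least $ca/\Delta=cm^{1/9}/L$ values of $h$. Therefore

$$\mathbb EN\geqslant c\,m^{1/3}\cdot\frac{m^{1/9}}L\cdot m^{1/9}-O(mM^{-5})\geqslant c\,m^{5/9}/L .$$

This proves Theorem 2.3(a). □

EXAMPLE 4.9 (a square and one client). Let $S=[0,1]^2$ and $T_1(x)=\|x\|$. With a large constant $C_1$, put

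$$r=m^{-1/4},\qquad\Delta=C_1L/(mr),\qquad k=\lfloor r/\Delta\rfloor,\qquad R_i=r+i\Delta .$$

Choose points $o_1,\dots,o_k$, pairwise at least $20r$ apart, with $\|o_i\|=1/2+i/(4k)$ and polar angles in $[\pi/8,3\pi/8]$. They can be chosen one after another, since the earlier points exclude only a length $O(kr^2)=O(1/L)$ of the next arc. The lakes are the discs $B(o_i,R_i)$.

Let $X$ be typical, and let $x\in S$ have $T_2(x)\geqslant R_i$. The disc $B(x,R_i)$ has mass at most $C_0L$, so it meets a lake, say the $j$-th. Put $s=\|x-o_j\|<4r$.

For at least a third of all directions $u$ we have $\|x+tu-o_j\|\geqslant t+s/2$. Suppose that $R_i+s/2\geqslant R_j+\Delta/2$. Then the corresponding points with $R_i-\Delta/2<t<R_i$ are on land, and their mass is at least $C_1L/2>C_0L$, which is impossible. Hence

$$s<(2(j-i)+1)\Delta .$$

This forces $j\geqslant i$. If $j>i$, then $\|x\|\geqslant\|o_j\|-3(j-i)\Delta>\|o_i\|$, because $k\Delta\leqslant r<1/12$.

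Since $T_2(o_i)\geqslant R_i$, an efficient point at least as good as $o_i$ in both criteria must therefore lie within $\Delta$ of $o_i$. Its nearest resident is within $3r$ of $o_i$, as $X$ is typical. These residents are different for different $i$, so $N\geqslant k\geqslant cm^{1/2}/L$. This proves Theorem 2.3(b). □
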